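# A One-Identity Proof of the Gould–Howe Theorem on Lagrange Multipliers

Claude

*Autonomous unpublished manuscript*

## I. Introduction

A solution of a concave program maximizes the Lagrangian formed with its Kuhn–Tucker multipliers. Without concavity this can fail, even locally. Gould and Howe [1] showed that, under a second order condition, an exponential Lagrangian with a large parameter recovers the local property. This paper derives their theorem from one matrix identity.

The problem in question is

$$\text{(P):}\qquad \text{maximize } f(x) \text{ subject to } g(x)\le 0,$$

with $f:R^n\to R$ and $g:R^n\to R^m$ twice continuously differentiable. Throughout, $x^*\in R^n$ and $\lambda^*\ge 0$ satisfy the Kuhn–Tucker conditions

$$D_1:\quad \nabla f(x^*)=\sum_{i=1}^m\lambda_i^*\nabla g_i(x^*)$$

$$D_2:\quad g(x^*)\le 0$$

$$D_3:\quad \langle\lambda^*,g(x^*)\rangle=0.$$

The ordinary Lagrangian is $L(x,\lambda)=f(x)-\langle\lambda,g(x)\rangle$, and the extended Lagrangian of [1] is

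$$(1.1)\qquad P(x,k,\beta)=f(x)-\sum_{i=1}^m\beta_i\,[\exp(kg_i(x))-1].$$

We abbreviate $P_k(x)=P(x,k,\lambda^*/k)$ for $k>0$.

The Hessian of $P_k$ at $x^*$ has the form $A-kC$, with $C$ positive semidefinite. The second order condition says that $A$ is negative definite on the null space of $C$, and one must deduce that $A-kC$ is negative definite for large $k$. This implication is the lemma of Finsler [2] and Debreu [3].

The familiar proofs of the lemma are mainly of two kinds. The first splits the space in two and controls the cross terms by a completed square or a Schur complement. The proof in [1] is of this kind, with three cases and three auxiliary constants. The second kind, the shortest known to us, uses compactness of the unit sphere and is usually arranged as a contradiction (see Bertsekas [4]).

Here we rescale the variables instead, so that the Hessian converges to a negative definite matrix. Beyond matrix multiplication, all that is then needed is the following:

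**(O)** *A symmetric matrix close enough to a negative definite matrix is negative definite.*

Indeed, if $N$ has largest eigenvalue $-\mu<0$ and $\|E\|<\mu$ in the operator norm, then $v^T(N+E)v\le(\|E\|-\mu)\|v\|^2<0$ for $v\neq0$. This is the fact behind the ordinary second derivative test, so it is wanted in any case for the last assertion of the theorem.

Scaling a block of variables by a small parameter is a standard device. It is also classical that penalty Hessians have one group of large eigenvalues and one group of bounded ones (Murray [5]). What is offered here is the short proof obtained from the particular scaling (2.2) below. We have not seen it elsewhere, although the lemma has been reproved many times.

Section II contains the theorem and its complete proof. Section III compares the proof with the compactness argument, and Section IV gives an example.

## II. Results

Let $B=\{i:\lambda_i^*>0\}$. By $D_2$ and $D_3$, $g_i(x^*)=0$ for $i\in B$. Write $S$ for the span of the vectors $\nabla g_i(x^*)$, $i\in B$, and $S^\perp$ for its orthogonal complement. Put

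$$A=\nabla^2L(x^*,\lambda^*),\qquad C=\sum_{i\in B}\lambda_i^*\,\nabla g_i(x^*)\nabla g_i(x^*)^T.$$

Thus $Cv=0$ for $v\in S^\perp$, while $v^TCv=\sum_{i\in B}\lambda_i^*(v^T\nabla g_i(x^*))^2>0$ for $v\notin S^\perp$. From

$$\nabla P_k(x)=\nabla f(x)-\sum_{i\in B}\lambda_i^*\exp(kg_i(x))\nabla g_i(x)$$

we obtain, by $D_1$ and one more differentiation,

$$(2.1)\qquad \nabla P_k(x^*)=0,\qquad \nabla^2P_k(x^*)=A-kC.$$

**THEOREM 1** (Gould and Howe). *Assume $D_1$, $D_2$, $D_3$ and*

$$D_4:\quad z^TAz<0\ \text{ whenever } 0\ne z\in S^\perp.$$

*Then there exists $K>0$ such that, for every $k>K$, the matrix $\nabla^2P_k(x^*)$ is negative definite and $x^*$ is an isolated local maximizer of $P_k$.*

**REMARK:** This is Theorem 1 of [1] in full. The gradients may be linearly dependent, active constraints may have zero multipliers, and $S$ may be $\{0\}$ or $R^n$.

**PROOF OF THEOREM 1.** Let $\Pi$ be the orthogonal projection onto $S^\perp$, let $I$ be the identity matrix, and set

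$$(2.2)\qquad T=\Pi+k^{-1/2}I.$$

This matrix is symmetric and positive definite, hence invertible. Since $C\Pi=\Pi C=0$, we have $kTCT=C$, and so

$$(2.3)\qquad T(A-kC)T\;=\;TAT-C\;\longrightarrow\;\Pi A\Pi-C\qquad(k\to\infty).$$

The limit is negative definite. For its quadratic form is the sum of the nonpositive terms $(\Pi v)^TA(\Pi v)$ and $-v^TCv$, of which the first is negative if $0\ne v\in S^\perp$ and the second is negative if $v\notin S^\perp$. By (O), $T(A-kC)T$ is negative definite for all $k$ beyond some $K>0$. As $T$ is invertible, so is $A-kC$ negative definite for these $k$.

Fix $k>K$. By (2.1), continuity and (O), $\nabla^2P_k$ is negative definite on an open ball about $x^*$. Hence $P_k$ is strictly concave on that ball, and the stationary point $x^*$ is its strict maximizer and its only local maximizer there. □

## III. Discussion

The obstacle in Theorem 1 is that (O) cannot be applied directly. When $S$ is neither $\{0\}$ nor $R^n$, the matrix $A-kC$ diverges, while $(A-kC)/k$ tends to $-C$, which is only semidefinite. Dividing by $k$ erases the information that $D_4$ supplies on $S^\perp$. The congruence (2.3) divides the form by $k$ on $S$ only, and leaves it almost unchanged on $S^\perp$. The cross terms then tend to zero, and never have to be written down.

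For comparison, here is the compactness proof in the present notation.

(1) Suppose the assertion about $A-kC$ is false. Choose $k_j\to\infty$ and unit vectors $v_j$ with $v_j^TAv_j\ge k_jv_j^TCv_j\ge0$.

(2) By the Bolzano–Weierstrass theorem, pass to a subsequence converging to a unit vector $v$.

(3) Take limits to get $v^TAv\ge0$.

(4) Divide by $k_j$ and take limits again to get $v^TCv=0$. Then $v\in S^\perp$, contrary to $D_4$.

Variants use an increasing open cover of the sphere, or maximize a quotient of the two forms on it.

Both proofs are short, and the saving is chiefly in what they require. Both use (2.1), the description of the null space of $C$, and the second derivative test. To these the earlier proof adds a separate compactness argument. The present proof adds the identity $kTCT=C$ and reuses the fact behind the test. It is direct, and it selects no vectors, subsequence or subcover. Nor is a compactness argument concealed in (O). That fact also follows from Sylvester's purely algebraic criterion, by which a symmetric matrix is negative definite exactly when its leading principal minors satisfy $(-1)^j\Delta_j>0$ for $j=1,\dots,n$.

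The identity also gives two things that steps (1)–(4) do not.

*An explicit $K$.* Assume $D_4$, and let $-\mu$ be the largest eigenvalue of $\Pi A\Pi-C$. For $k\ge1$,

$$\|TAT-\Pi A\Pi\|=\|k^{-1/2}(\Pi A+A\Pi)+k^{-1}A\|\le 3\|A\|k^{-1/2}.$$

Hence $K=\max\{1,\,9\|A\|^2/\mu^2\}$ will serve. This value is cruder than the one produced by the longer calculation in [1]. The theorem itself, there as here, asserts only that some $K$ exists.

*The index of the stationary point.* In place of $D_4$, suppose that the form $z^TAz$ is nondegenerate on $S^\perp$, with $p$ positive eigenvalues. Relative to $S^\perp\oplus S$, the limit in (2.3) is block diagonal. One block is this form, and the other is the negative definite restriction of $-C$ to $S$. The limit is therefore nonsingular with exactly $p$ positive eigenvalues. Eigenvalues are continuous and congruence preserves their signs, so the same holds for $\nabla^2P_k(x^*)$ when $k$ is large. This conclusion is known (see Han [6], who also treats degenerate points).

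## IV. Example

The following problem shows what happens to a cross term:

$$\max\; x_1+x_1x_2-\tfrac12x_2^2,\quad\text{s.t. } x_1\le0.$$

At the local solution $x^*=0$ the multiplier is $\lambda^*=1$, and $S^\perp$ is the $x_2$-axis. We have

$$A=\begin{pmatrix}0&1\\1&-1\end{pmatrix},\qquad \nabla^2P_k(0)=\begin{pmatrix}-k&1\\1&-1\end{pmatrix}.$$

Condition $D_4$ holds, but $A$ is indefinite, so the ordinary Lagrangian has no local maximum at $x^*$. With $t=k^{-1/2}$, the scaling is $T=\operatorname{diag}(t,1+t)$, and

$$T\,\nabla^2P_k(0)\,T=\begin{pmatrix}-1&t(1+t)\\t(1+t)&-(1+t)^2\end{pmatrix}\longrightarrow\begin{pmatrix}-1&0\\0&-1\end{pmatrix}.$$

The scaled matrix has determinant $(1+t)^2(1-t^2)$. It is therefore negative definite, and the Hessian with it, precisely when $k>1$.
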